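\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}

\title{Forgetting by Telescoping: A Short Proof of the\\ Forgetting Bounds for Online Continual Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online continual learning (OCL), a model makes one pass over each task of a stream and may drift away from the solutions of earlier tasks. Cao, Cheng, and Shen bounded this forgetting for Shuffle SGD with strongly convex and with general convex losses, starting from two separate convergence results for random reshuffling. We give a short, self-contained proof of both bounds, with their exact constants and stepsize ranges, from one deterministic inequality. In the general convex case, we apply it directly at the optimum of the old task, and the forgetting telescopes. The argument needs no estimate of the movement within a pass, no Young inequality, and no optimization of parameters. It also gives a stronger bound, which holds for every stepsize up to $1/L$ and does not depend on the task order. In the strongly convex case, we apply the same inequality at the current optimum and finish with one weighted sum.
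\end{abstract}

\section{Introduction}

An online continual learner trains on one task after another and never returns to a sample. Updates on a new task can undo what was learned before, an effect called catastrophic forgetting \citep{mccloskey}. A basic theoretical question is how large this effect can be, given the amount of data per task and the distances between the task optima.

\citet{cao} address this question for single-pass Shuffle SGD. Their main result is a pair of bounds on the expected final forgetting, one for strongly convex losses and one for general convex losses. Each proof starts from a convergence result of \citet{mishchenko}, which controls the distance to the \emph{current} optimum. Forgetting concerns the distance to an \emph{old} optimum, so they switch the reference point twice per task with Young's inequality. In the general convex case, these switches create a growth factor $\rho>1$. The rest of that proof manages this factor: it optimizes the Young coefficients, unrolls the recursion twice, and regroups the result by pairs of tasks.

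We show that this growth factor can be avoided. The gradients of a task at its optimum sum to zero, so their partial sums trace a closed path. \citet{mishchenko} compare the iterates with this path. The path stays closed when it is translated, so we may start it at the old optimum. The comparison then bounds exactly the increment that appears in the definition of forgetting.

Our contributions are as follows. (1)~\emph{One inequality for both regimes}: Proposition~\ref{prop}, proved in a few lines, replaces both imported convergence results. (2)~\emph{General convex objectives}: an unweighted telescoping sum gives a bound that implies Theorem~2 of \citet{cao} term by term, for all $\rho>1$ at once. (3)~\emph{Strongly convex objectives}: their Theorem~1 follows from the same proposition, with one identity in place of their two-stage unrolling.

\section{Related work}

\paragraph{Theoretical analysis of forgetting.}
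\citet{evron} study forgetting in linear regression through alternating projections. \citet{lin} compute the expected forgetting exactly for overparameterized linear models, in the parameter-distance measure used here. \citet{cai} study cyclically repeated convex tasks, and \citet{zheng} bound forgetting through algorithmic stability. The bounds that we reprove are due to \citet{cao}, whose proof is the only earlier one we know.

\paragraph{Analysis of shuffling methods.}
The closed path, the shuffling variance, and the case $u=w_t^*$ of Proposition~\ref{prop} come from the proof of Theorem~1 of \citet{mishchenko}. \citet{liu} uses the same path without strong convexity, for stepsizes of order $1/L$. One-pass inequalities with an arbitrary reference point appear in the last-iterate analyses of \citet[Lemma~2.1]{cai} and \citet{liuzhou}, for stepsizes of order $1/(nL)$. The closest construction is the shadow sequence of \citet{shadow}, who add the partial sums to the iterates and compare the result with an arbitrary point. This is equivalent to translating the path, so we do not claim the device as new. Their one-step estimate (Lemma~4) must retain objective values, and it uses a free parameter and several Young inequalities. Forgetting involves only distances, for which a much shorter estimate suffices.

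\paragraph{Comparison with prior analyses.}
Table~\ref{tab} lists the steps of the two proofs. The larger saving is in the general convex case. There, \citet{cao} import Lemma~3 of \citet{mishchenko}, whose proof bounds the movement of the iterates within a pass and absorbs it using $\gamma\le1/(\sqrt2Ln)$. We need neither this estimate nor the steps that manage $\rho$. The saving in the strongly convex case is smaller. The constants in that statement come from the two switches of reference point, and we keep this step of \citet{cao}.

\begin{table}[ht]
\centering\small
\caption{Steps in the two proofs of the forgetting bounds.}
\label{tab}
\begin{tabular}{lll}
\toprule
Step & \citet{cao} & This paper\\
\midrule
Single-task analysis & two imported results & one inequality, proved here\\
Convex: movement within a pass & inside the imported lemma & not needed\\
Convex: change of reference point & two optimized Young inequalities & not needed\\
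Convex: sum over tasks & two unrollings, then pairing & one telescoping sum\\
Strongly convex: reference point & two Young inequalities & the same\\
Strongly convex: sum over tasks & two unrollings, then pairing & one identity, then pairing\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\paragraph{Problem Setting.}
We use the model of \citet{cao}. There are $T\ge2$ tasks. Task $t$ has the objective $f_t=\frac1n\sum_{r=1}^n f_{t,r}$ on $\mathbb{R}^d$ and a fixed minimizer $w_t^*$. The gap between two tasks is $\Delta_{i,j}=\|w_i^*-w_j^*\|^2$. We condition on the data, so expectations are over the shuffling. Write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

\begin{assumption}\label{as1}
Every component $f=f_{t,r}$ is $L$-smooth and $\mu$-strongly convex, where $0\le\mu\le L$. Thus
\begin{equation}\label{eq:quad}
\frac\mu2\|x-y\|^2\le D_f(x,y)\le\frac L2\|x-y\|^2\qquad\text{for all }x,y.
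\end{equation}
The strongly convex regime is $\mu>0$, and the general convex regime is $\mu=0$.
\end{assumption}

\paragraph{Learning Procedure.}
Fix a stepsize $\gamma>0$ and let $w_0=0$. For task $t$, Shuffle SGD draws a uniformly random ordering $\pi_t(0),\dots,\pi_t(n-1)$ of $\{1,\dots,n\}$ and computes
\[
w_t^{(0)}=w_{t-1},\qquad
w_t^{(k+1)}=w_t^{(k)}-\gamma\nabla f_{t,\pi_t(k)}\bigl(w_t^{(k)}\bigr),\qquad
w_t=w_t^{(n)}.
\]
The noise is described by the gradients at the optimum, their partial sums, and the centered losses:
\[
\xi_{t,k}=\nabla f_{t,\pi_t(k)}(w_t^*),\qquad
s_{t,k}=\sum_{j=0}^{k-1}\xi_{t,j},\qquad
h_{t,k}(x)=D_{f_{t,\pi_t(k)}}(x,w_t^*)\ge0.
\]
Since $\nabla f_t(w_t^*)=0$, we have $s_{t,0}=s_{t,n}=0$.

\begin{assumption}\label{as2}
The variance at the optimum and the shuffling variance,
\[
\sigma_*^2=\frac1n\sum_{r=1}^n\|\nabla f_{t,r}(w_t^*)\|^2,\qquad
\sigma_S^2=\max_{0\le k<n}\frac1\gamma\,\E\,h_{t,k}(w_t^*-\gamma s_{t,k}),
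\]
do not depend on $t$.
\end{assumption}

The term $k=0$ of the maximum is zero, so this agrees with the usual definition over $1\le k<n$. We use $\sigma_S$ only in the strongly convex regime.

\paragraph{Performance Evaluation.}
The error on task $i$ and the final forgetting are
\[
K_i(w)=\|w-w_i^*\|^2,\qquad
F_T=\frac1{T-1}\sum_{i=1}^{T-1}\bigl(K_i(w_T)-K_i(w_i)\bigr).
\]

\section{Theoretical Results}

Assumptions~\ref{as1} and~\ref{as2} are in force throughout, and $0^0=1$. All proofs are in the appendix and use no outside result. We start with the effect of one pass on the distance to an arbitrary point.

\begin{proposition}\label{prop}
Let $\gamma\le1/L$ and $\alpha=1-\gamma\mu\in[0,1]$. For every task $t$, every ordering $\pi_t$, and every $u\in\mathbb{R}^d$,
\begin{equation}\label{eq:prop}
\|w_t-u\|^2\le\alpha^n\|w_{t-1}-u\|^2+2\gamma\sum_{k=0}^{n-1}\alpha^{n-1-k}\,h_{t,k}(u-\gamma s_{t,k}).
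\end{equation}
\end{proposition}

The sum in Eq.~\eqref{eq:prop} does not involve the iterates, which makes its expectation easy to bound. The choices $u=w_t^*$ and $u=w_i^*$ give the next two lemmas. The first is Lemma~1 of \citet{cao}. The second replaces their Lemma~2 and has leading coefficient $1$ instead of $\rho$.

\begin{lemma}\label{lem1}
Let $\mu>0$ and $\gamma\le1/L$, and put $q=4(1-\gamma\mu)^n$ and $V=4\gamma\sigma_S^2/\mu$. For all tasks $i$ and $t$,
\[
\E K_i(w_t)\le q\,\E K_i(w_{t-1})+(q+2)\Delta_{i,t}+V.
\]
\end{lemma}

\begin{lemma}\label{lem2}
Let $\mu=0$ and $\gamma\le1/L$. For all tasks $i$ and $t$,
\[
\E K_i(w_t)\le\E K_i(w_{t-1})+\gamma Ln\,\Delta_{i,t}+\tfrac12\gamma^3Ln^2\sigma_*^2.
\]
\end{lemma}

To state the strongly convex bound, define for $i<j$
\[
c_{i,j}=\begin{cases}
(q+2)(q^{T-i}-q^{j-i}+q^{T-j}),&q\ge1,\\
(q+2)\,q^{T-j},&q<1.
\end{cases}
\]

\begin{theorem}[{\citealp[Theorem~1]{cao}}]\label{thm1}
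Let $\mu>0$ and $\gamma\le1/L$. (i) If $q\ge1$, then
\[
\E F_T\le\frac1{T-1}\sum_{i=1}^{T-1}\biggl\{(q^T-q^i)\|w_i^*\|^2+\sum_{j=i+1}^Tc_{i,j}\Delta_{i,j}+V\sum_{m=i}^{T-1}q^m\biggr\}.
\]
(ii) If $q<1$, then
\[
\E F_T\le\frac1{T-1}\sum_{i=1}^{T-1}\biggl\{\sum_{j=i+1}^Tc_{i,j}\Delta_{i,j}+V\sum_{m=0}^{T-i-1}q^m\biggr\}.
\]
\end{theorem}

To state the general convex bound, define for $\rho>1$ and $i<j$
\[
g_{i,j}=\frac{4\rho}{\rho-1}\bigl(\rho^{T-i}-\rho^{j-i}+\rho^{T-j}\bigr).
\]

\begin{theorem}\label{thm2}
Let $\mu=0$ and $\gamma\le1/L$. Then
\begin{equation}\label{eq:new}
\E F_T\le\frac{\gamma Ln}{T-1}\sum_{1\le i<j\le T}\Delta_{i,j}+\frac T4\,\gamma^3Ln^2\sigma_*^2.
\end{equation}
If also $\gamma Ln\le4$, then for every $\rho>1$ the right-hand side of Eq.~\eqref{eq:new} is at most
\begin{equation}\label{eq:old}
\frac1{T-1}\sum_{i=1}^{T-1}\biggl\{\sum_{j=i+1}^Tg_{i,j}\Delta_{i,j}+(\rho^T-\rho^i)\Bigl(\|w_i^*\|^2+\frac{\rho\,\gamma^3Ln^2\sigma_*^2}{\rho^2-1}\Bigr)\biggr\}.
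\end{equation}
\end{theorem}

Theorem~2 of \citet{cao} states that $\E F_T$ is at most~\eqref{eq:old} for every $\rho>1$ when $\gamma\le1/(\sqrt2Ln)$. Such a stepsize satisfies both of our conditions, so their theorem follows in full.

\section{Theoretical Interpretations}

We record what Eq.~\eqref{eq:new} adds in the general convex case. Nothing in this section is used in the proofs. Write $\tau=\gamma Ln$.

\subsection{The impact of data amount}
At a fixed stepsize, $n$ enters~\eqref{eq:old} only through the noise. In Eq.~\eqref{eq:new} it also multiplies the task gaps, since a longer pass can carry the model farther toward a new optimum. Moreover, the bound~\eqref{eq:new} tends to zero as $\gamma\to0$, whereas~\eqref{eq:old} is always at least $\frac4{T-1}\sum_{i<j}\Delta_{i,j}$.

\subsection{The impact of task similarity}
The coefficient $\tau$ of the gaps has the right order when $\tau\le1$. Take $T=2$, $d=1$, and $b=(1-\gamma L)^n\le e^{-\tau}$. Let $f_{1,r}\equiv0$ with the chosen minimizer $w_1^*=-b$, and let $f_{2,r}(w)=\frac L2(w-1)^2$. Then $\sigma_*=0$, $w_1=0$, $w_2=1-b$, and $\Delta_{1,2}=(1+b)^2$. By concavity of $\tanh$ on $[0,\infty)$,
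\[
F_2=1-b^2=\frac{1-b}{1+b}\,\Delta_{1,2}\ge\tanh(\tau/2)\,\Delta_{1,2}\ge0.46\,\tau\,\Delta_{1,2}.
\]
For this instance, Eq.~\eqref{eq:new} gives $F_2\le\tau\Delta_{1,2}$.

\subsection{The impact of task ordering}
\citet{cao} observe that the weights $g_{i,j}$ favor placing similar tasks together. The bound~\eqref{eq:new} is invariant under reordering the tasks, and in their stepsize range it is at most~\eqref{eq:old} for every order and every $\rho$. Minimizing~\eqref{eq:old} over orders therefore gives no guarantee beyond one that all orders already satisfy. The actual forgetting may still depend on the order.

\section{Conclusion}

Both forgetting bounds of \citet{cao} follow from one comparison between a pass of Shuffle SGD and a closed path. For general convex losses, starting the path at the old optimum turns the analysis into a telescoping sum and improves the bound. A natural next step is an order-dependent refinement of Eq.~\eqref{eq:new}.

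\appendix

\section{Proof of Proposition~\ref{prop}}

We drop the index $t$ inside the pass. Put
\[
y_k=u-\gamma s_k,\qquad e_k=w^{(k)}-y_k,\qquad
p_k=\nabla h_k(w^{(k)})=\nabla f_{\pi(k)}(w^{(k)})-\xi_k,
\]
so that $e_{k+1}=e_k-\gamma p_k$. The function $h_k$ is nonnegative. It also satisfies Eq.~\eqref{eq:quad}, because it differs from $f_{\pi(k)}$ by an affine function. The upper bound in Eq.~\eqref{eq:quad} with $\gamma L\le1$, followed by the lower bound, gives
\begin{align*}
0\le h_k(w^{(k)}-\gamma p_k)
&\le h_k(w^{(k)})-\frac\gamma2\|p_k\|^2\\
&\le h_k(y_k)+\langle p_k,e_k\rangle-\frac\mu2\|e_k\|^2-\frac\gamma2\|p_k\|^2
=h_k(y_k)+\frac{\alpha\|e_k\|^2-\|e_{k+1}\|^2}{2\gamma}.
\end{align*}
Hence $\|e_{k+1}\|^2\le\alpha\|e_k\|^2+2\gamma h_k(y_k)$. Since $s_0=s_n=0$, we have $e_0=w_{t-1}-u$ and $e_n=w_t-u$. Iterating over $k=0,\dots,n-1$ gives Eq.~\eqref{eq:prop}. \qed

\section{Proof of Lemma~\ref{lem1}}

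Take $u=w_t^*$ in Eq.~\eqref{eq:prop}. Each $h_{t,k}(w_t^*-\gamma s_{t,k})$ has mean at most $\gamma\sigma_S^2$, and $\sum_{m\ge0}\alpha^m=1/(\gamma\mu)$. Thus $\E K_t(w_t)\le\frac q4\E K_t(w_{t-1})+\frac V2$. Using $K_i\le2K_t+2\Delta_{i,t}$ and then $K_t\le2K_i+2\Delta_{i,t}$, we get
\[
\E K_i(w_t)\le\frac q2\,\E K_t(w_{t-1})+2\Delta_{i,t}+V
\le q\,\E K_i(w_{t-1})+(q+2)\Delta_{i,t}+V.\tag*{\qedsymbol}
\]

\section{Proof of Theorem~\ref{thm1}}

Fix $i$, and let $x_t=\E K_i(w_t)$ and $\varepsilon_t=x_t-qx_{t-1}$. Then $x_0=\|w_i^*\|^2$, and Lemma~\ref{lem1} says that $\varepsilon_j\le(q+2)\Delta_{i,j}+V$. By the definition of $\varepsilon_j$,
\begin{equation}\label{eq:id}
x_t=q^tx_0+\sum_{j=1}^tq^{t-j}\varepsilon_j.
\end{equation}

\paragraph{Case $q\ge1$.}
Eq.~\eqref{eq:id} is an equality, so we may subtract its instances at $t=T$ and $t=i$:
\[
x_T-x_i=(q^T-q^i)x_0+\sum_{j=1}^T\lambda_{i,j}\varepsilon_j,\qquad
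\lambda_{i,j}=q^{T-j}-q^{i-j}\mathbf 1_{\{j\le i\}}\ge0.
\]
Insert the bound on $\varepsilon_j$. The coefficient of $V$ is $\sum_j\lambda_{i,j}=\sum_{m=i}^{T-1}q^m$. Now sum over $i=1,\dots,T$, noting that both sides vanish for $i=T$. For $i<j$, the gap $\Delta_{i,j}=\Delta_{j,i}$ has total coefficient $(q+2)(\lambda_{i,j}+\lambda_{j,i})=c_{i,j}$. Dividing by $T-1$ proves~(i).

\paragraph{Case $q<1$.}
Since $x_i\ge0$, Eq.~\eqref{eq:id} gives $x_T-x_i\le x_T-q^{T-i}x_i=\sum_{j=i+1}^Tq^{T-j}\varepsilon_j$. Inserting the bound on $\varepsilon_j$ and averaging over $i<T$ proves~(ii). \qed

\section{Proof of Lemma~\ref{lem2}}

Take $u=w_i^*$ and $\alpha=1$ in Eq.~\eqref{eq:prop}. Since $h_{t,k}(x)\le\frac L2\|x-w_t^*\|^2$,
\[
K_i(w_t)-K_i(w_{t-1})\le\gamma L\sum_{k=0}^{n-1}\|w_i^*-w_t^*-\gamma s_{t,k}\|^2.
\]
The vectors $\xi_{t,0},\dots,\xi_{t,n-1}$ are exchangeable and sum to zero. Hence each has mean zero, and for $j\ne k$,
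\[
0=\E\langle\xi_{t,j},s_{t,n}\rangle=\sigma_*^2+(n-1)\,\E\langle\xi_{t,j},\xi_{t,k}\rangle .
\]
The cross terms in $\E\|s_{t,k}\|^2$ are therefore nonpositive, and $\E\|s_{t,k}\|^2\le k\sigma_*^2$. So the $k$-th summand above has mean at most $\Delta_{i,t}+\gamma^2k\sigma_*^2$. The lemma follows from $\sum_{k<n}k\le n^2/2$. \qed

\section{Proof of Theorem~\ref{thm2}}

Summing Lemma~\ref{lem2} over $t=i+1,\dots,T$ gives
\[
\E\bigl[K_i(w_T)-K_i(w_i)\bigr]\le\gamma Ln\sum_{j=i+1}^T\Delta_{i,j}+\frac{T-i}2\,\gamma^3Ln^2\sigma_*^2 .
\]
The average over $i<T$ is Eq.~\eqref{eq:new}. If $\gamma Ln\le4$ and $\rho>1$, the right-hand side above is at most the $i$-th summand of~\eqref{eq:old}, because $(\rho^T-\rho^i)\|w_i^*\|^2\ge0$ and
\[
g_{i,j}\ge4\ge\gamma Ln,\qquad
\frac{\rho(\rho^T-\rho^i)}{\rho^2-1}=\frac\rho{\rho+1}\sum_{m=i}^{T-1}\rho^m\ge\frac{T-i}2.\tag*{\qedsymbol}
\]

\section{Limitations}

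Like the original theorems, our results concern parameter distances and require every component to be convex and smooth. We reprove Theorem~\ref{thm1} without improving its constants. Eq.~\eqref{eq:new} also holds for strongly convex losses, but it does not replace Theorem~\ref{thm1}, because $\gamma Ln$ can be as large as $n$. Finally, our example tests only the gap coefficient for two tasks, and we make no claim that the noise term or the dependence on $T$ is sharp.

\end{document}
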